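\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\title{Exact Minimax Risk and the Limits of Adaptation for\\ Sparse Normal Means with Unknown Unequal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ normal means, at most $q=o(n)$ of them nonzero. Each observation has its own arbitrary variance, estimated on $\nu$ degrees of freedom. We find the exact asymptotic minimax risk under standardized squared error loss. It is $c_\nu q(n/q)^{2/(\nu+2)}$ for fixed $\nu$ and $q\nu\{(n/q)^{2/(\nu+2)}-1\}$ when $\nu\to\infty$. Hence the known-variance risk $2q\log(n/q)$ is attainable if and only if $\nu\gg\log(n/q)$. Adaptation to $q$, which is free when the variances are known, can now be impossible, and we determine its price up to constants. For fixed $\nu$ the price is polynomial below the sparsity $n^{2/(\nu+4)}$ and disappears above it. Exact adaptation to all sparsity levels is possible if and only if $\nu\gg\sqrt{\log n}$. For fixed $\nu$, global--local priors attain the best adaptive rate when the global parameter is chosen by counting excess exceedances. False discovery rate thresholding misses the minimax rate by a power of $n/q$, and so does the fully Bayes horseshoe rule for $\nu\geq3$.
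\end{abstract}

\section{Introduction}

Global--local priors such as the horseshoe \citep{cps} are judged against a classical benchmark. If at most $q=o(n)$ of $n$ normal means are nonzero and the variances are known, the minimax risk in standard units is asymptotic to $2q\log(n/q)$ \citep{djhs}. It can be attained without knowing $q$ \citep{abdj}. In gene expression studies and in small area estimation, however, each unit has its own variance, which must be estimated from a few replicates. To decide whether a shrinkage prior is optimal there, one first needs the minimax risk of that problem.

Minimaxity of global--local priors with known variance was studied by \citet{vkv}, \citet{gc} and \citet{vsv}, among others. \citet{bp} allow known unequal variances under standardized loss. \citet{wak} obtains the exact constant adaptively with one common unknown variance. Our starting point is \citet{bg}, who give each coordinate its own unknown variance and place a prior on it. They have one observation per coordinate and bounded true variances. Their first version states the rate $q\log(n/q)$ for the posterior mean, and their revision gives the bound $q\log^2(n/q)$. We do not use either statement.

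The model with a separate variance estimate for each coordinate goes back at least to \citet{bb}, who did not consider sparsity. Empirical Bayes regret bounds for it appear in \citet{ho} and \citet{zs}, and sparse approximations for $t$-statistics in \citet{txm}. The closest minimax result known to us is that of \citet{ccnt}. For additive noise with polynomial tails of index $r>2$, they obtain the rate $q(n/q)^{2/r}$ and attain it without knowing $q$. Regarding a $t$-statistic as a signal plus Student noise would therefore suggest the rate $q(n/q)^{2/\nu}$, with free adaptation.

We show that neither suggestion is correct. The exponent is $2/(\nu+2)$, and we find the exact constant for every fixed $\nu$ and for every sequence $\nu\to\infty$. Adaptation fails for very sparse vectors, and we find where it fails and by how much. We then measure global--local priors against this benchmark. The priors themselves are rate optimal, but the usual hierarchical way of learning their global parameter is not.

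Section~\ref{s2} states the results on minimax risk and adaptation, and Section~\ref{s3} those on global--local priors. The corresponding lemmas and proofs are in Sections~\ref{s4} and~\ref{s5}. Section~\ref{s6} lists the questions left open.

\section{The Results: Minimax risk and adaptation}\label{s2}

For an integer $\nu=\nu_n\geq1$, the model is\\
(i) $X_i\sim \mathrm N(\theta_i,\sigma_i^2)$, $i=1,\ldots,n$;\\
(ii) $\nu S_i^2\sim\sigma_i^2\chi^2_\nu$, with all $2n$ variables independent;\\
(iii) $\theta\in\ell_0[q]=\{\theta:\#\{i:\theta_i\neq0\}\leq q\}$, and $\sigma\in(0,\infty)^n$ is arbitrary.

This is the reduction by sufficiency of $\nu+1$ normal replicates per coordinate. Write $T_i=X_i/S_i$ and
\[
R_q(\hat\theta)=\sup_{\theta\in\ell_0[q]}\ \sup_{\sigma}\ \E\sum_{i=1}^n\frac{(\hat\theta_i-\theta_i)^2}{\sigma_i^2},\qquad R_q=\inf_{\hat\theta}R_q(\hat\theta).
\]
The infimum is over all estimators, including those that pool the variance estimates.

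Without the $S_i$, sparsity would be of no use. To see this, choose one coordinate at random and give it $\sigma_i=1$ and $\theta_i\sim\mathrm N(0,\rho^2-1)$. Give all other coordinates $\theta_i=0$ and $\sigma_i=\rho$. Then $X$ carries no information about the chosen coordinate, and the Bayes risk tends to $n$ as $\rho\to\infty$. So $X$ itself would be minimax even over $\ell_0[1]$.

Put
\[
\alpha=\frac2{\nu+2},\qquad y(x)=(n/x)^{\alpha},\qquad \psi(x)=\nu\{y(x)-1\}.
\]
Let $W>0$ with $\nu W^2\sim\chi^2_\nu$. For measurable $h:(0,\infty)\to[0,1]$ define
\begin{equation}\label{F}
F(h)=\int_0^\infty g(s)h(s)^2\,ds+\sup_{x>0}x^2\,\E\{1-h(x/W)\}^2,\qquad c_\nu=\inf_hF(h),
\end{equation}
where
\[
g(s)=\frac{2(\nu+1)\nu^{\nu/2}\,\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}\,s^{-\nu-1}.
\]
All limits are taken as $n\to\infty$, and $\asymp$ means that the ratio stays bounded away from zero and infinity.

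\begin{theorem}\label{t1}
Let $1\leq q=o(n)$.

\textup{(a)} If $\nu\to\infty$, then $R_q\sim q\psi(q)$. This is attained by $\hat\theta_i=X_i\1\{T_i^2>\psi(q)\}$.

\textup{(b)} If $\nu$ is fixed, then $0<c_\nu<\infty$ and $R_q\sim c_\nu\,q\,(n/q)^{2/(\nu+2)}$.
\end{theorem}

In particular, $R_q\sim2q\log(n/q)$ if and only if $\nu/\log(n/q)\to\infty$. With three replicates, $R_q\sim c_2\sqrt{nq}$.

The second theorem concerns unknown $q$. Let $1\leq q_0\leq q_1=o(n)$ be integers with $q_1\geq\sqrt n$. The price of adapting over this range is
\[
A_n=\inf_{\hat\theta}\ \max_{q_0\leq q\leq q_1}\frac{R_q(\hat\theta)}{R_q}.
\]
Define
\[
q_*=n^{2/(\nu+4)},\qquad \gamma=\frac{\nu(\nu+4)}{(\nu+2)(\nu^2+3\nu+4)},\qquad A_n^*=\max\{1,(q_*/q_0)^{\gamma}\}.
\]

\begin{theorem}\label{t2}
\textup{(a)} For every sequence $\nu=\nu_n$, $A_n\asymp A_n^*$.

\textup{(b)} If $\nu$ is fixed and $q_0/q_*\to\infty$, then $A_n\to1$.

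\textup{(c)} If $q_0=1$, then $A_n\to1$ if and only if $\nu/\sqrt{\log n}\to\infty$.
\end{theorem}

With three replicates, for example, one estimator attains the exact minimax constant over all $n^{1/3}\ll q_0\leq q\leq q_1$. If $q_0=1$, every estimator loses a factor of order at least $n^{1/14}$ at some $q$, and this order is attained.

The source of $q_*$ is easy to describe. For fixed $\nu$, the number of null coordinates above the optimal threshold is of order $qy(q)\gg q$. The signals can be seen among them only if $q$ exceeds the fluctuation $\sqrt{qy(q)}$, that is, only if $q\geq q_*$.

The upper bounds in (a) and (c) come from an explicit rule. Let
\begin{equation}\label{x0}
x_0=q_*\min(1,q_0/q_*)^{\nu(\nu+2)/(\nu^2+3\nu+4)}
\end{equation}
for (a), and let $x_0=1$ for (c). For all $j\geq0$ with $x_j=2^jx_0\leq n/5$, put
\begin{gather*}
t_j^2=\psi(x_j),\qquad u_j=x_jy(x_j),\qquad D_j=2x_j+2\sqrt{ju_j},\\
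N_{ij}=\sum_{l\neq i}\big[\1\{|T_l|>t_j\}-\P_0(|T|>t_j)\big],
\end{gather*}
where $T$ has the central $t_\nu$ law under $\P_0$. The estimated sparsity for coordinate $i$ is
\begin{equation}\label{rule}
\hat x_i=\max\big(\{x_0\}\cup\{x_j:j\geq1,\ N_{ij}\geq D_j\}\big),
\end{equation}
and the estimator is $X_i\1\{T_i^2>\psi(\hat x_i)\}$. Comparing excess counts with their null fluctuations is the idea of higher criticism \citep{dj04}. Part (b) instead minimizes an unbiased risk estimate, as in \citet{dj95}.

The third theorem shows how much heterogeneity is needed to produce the polynomial rate. Let $R_q^\rho$ be the minimax risk when $\sigma$ is known to lie in $[1,\rho]^n$.

\begin{theorem}\label{t3}
Let $\nu$ be fixed, $1\leq q=o(n)$ and $1\leq\rho=\rho_n\leq(n/q)^{1/(\nu+2)}$. Then
\[
R_q^\rho\asymp q\rho^2\log\frac{en}{q\rho^{\nu+2}}.
\]
\end{theorem}

Thus the unrestricted rate is reached once the standard deviations may differ by the factor $(n/q)^{1/(\nu+2)}$. This factor is below $6$ when $\nu=2$ and $n/q=1000$.

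\section{The Results: Global--local priors}\label{s3}

In this section $\nu$ is fixed. Independently over $i$, given $\tau\in(0,1]$, the prior is\\
(i) $\theta_i\mid\sigma_i^2,\lambda_i^2,\tau\sim\mathrm N(0,\sigma_i^2\lambda_i^2\tau^2)$;\\
(ii) $\lambda_i^2$ has a proper density proportional to $(\lambda_i^2)^{-a-1}L(\lambda_i^2)$, where $0<a<1$ and $L$ is positive, nondecreasing and bounded;\\
(iii) $\sigma_i$ has the invariant prior $d\sigma_i/\sigma_i$.

Parts (i) and (ii) are the priors of \citet{bg} with $a<1$. The horseshoe has $a=1/2$. Updating (iii) by $S_i$ gives an inverse gamma law for $\sigma_i^2$, which is one of the two variance priors in their first version. The Bayes rule for our loss is
\begin{equation}\label{bayes}
\hat\theta_i=\frac{\E(\theta_i\sigma_i^{-2}\mid\text{data})}{\E(\sigma_i^{-2}\mid\text{data})}.
\end{equation}
The first theorem gives a calibration of $\tau$ that is optimal whether or not $q$ is known. With known variances, a plug-in value of $\tau$ based on an exceedance count was proposed by \citet{vkv}.

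\begin{theorem}\label{t4}
Define $\tau(x)$ by $\tau(x)^{2a}=(x/n)^{(\nu+2-2a)/(\nu+2)}$. If $1\leq q=o(n)$, the rule \eqref{bayes} with $\tau=\tau(q)$ satisfies $R_q(\hat\theta)\asymp R_q$. If coordinate $i$ instead uses $\tau=\tau(\hat x_i)$, with $\hat x_i$ given by \eqref{x0} and \eqref{rule}, then
\[
\max_{q_0\leq q\leq q_1}R_q(\hat\theta)/R_q\asymp A_n.
\]
\end{theorem}

The second theorem shows that two standard methods of adaptation fail. They do so even when $q\gg q_*$, where exact adaptation is possible.

\begin{theorem}\label{t5}
Let $\log n\leq q=o(n)$.

\textup{(a)} Suppose $\nu>4a$. Give $\tau$ a proper prior on $(0,1]$ whose density is bounded below on $[n^{-1/(2a)},1]$ by a fixed positive constant. For some $c>0$ and all large $n$, the rule \eqref{bayes} satisfies
\[
R_q(\hat\theta)\geq c\,q\,(n/q)^{2/(\nu+2-2a)}.
\]

\textup{(b)} Apply the procedure of \citet{bh}, at any fixed level in $(0,1)$, to the two-sided $t$-tests. Let $\hat\theta_i=X_i$ for rejected coordinates and $\hat\theta_i=0$ otherwise. For some $c>0$ and all large $n$, $R_q(\hat\theta)\geq c\,q\,(n/q)^{2/\nu}$.
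\end{theorem}

For the horseshoe with a uniform or truncated half-Cauchy prior on $\tau$, the bound in (a) is the minimax rate for $\nu-1$ degrees of freedom. In this sense the fully Bayes rule wastes at least one replicate of every coordinate whenever $\nu\geq3$.

\section{Proofs: Minimax risk and adaptation}\label{s4}

Write
\[
\mu_i=\theta_i/\sigma_i,\qquad Z_i=(X_i-\theta_i)/\sigma_i,\qquad W_i=S_i/\sigma_i,\qquad Y_i=1+T_i^2/\nu,
\]
so that $T_i=(\mu_i+Z_i)/W_i$. For a single coordinate we drop the index and use $\P_\mu$ and $\E_\mu$. The densities of $T$ and $W$ are $f_\mu$ and $p_W$. The rule $Xh(T)$ has loss $\{(\mu+Z)h(T)-\mu\}^2$. Generic positive constants $c,C$ are absolute, except that they may depend on $\nu$ when $\nu$ is fixed.

We also write $b(x)=\psi(x)/y(x)$ and $H(x)=x\psi(x)/\sqrt{b(x)}$. For $0<x\leq n/5$,
\begin{equation}\label{basic}
\psi(x)\geq\tfrac23\log(n/x)\geq1,\quad \tfrac12\min\{\nu,\psi(x)\}\leq b(x)\leq2\log(n/x),\quad ny(x)^{-\nu/2}=xy(x).
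\end{equation}
The function $b(x)=\nu\{1-(x/n)^\alpha\}$ is decreasing in $x$ and concave in $\log(n/x)$. Hence, for $z\geq1$,
\begin{equation}\label{psi}
z^\alpha\leq\frac{\psi(x/z)}{\psi(x)}\leq z^\alpha\min\Big\{1+\frac{\log z}{\log(n/x)},\ \frac1{1-(x/n)^\alpha}\Big\}.
\end{equation}
Since $\alpha\leq2/3$, it follows that
\begin{equation}\label{geom}
x\psi(x)\leq C(x/x')^{1/4}x'\psi(x')\qquad(x\leq x'\leq n/5).
\end{equation}
We need four lemmas. The first gives bounds for the noncentral $t$ law that are uniform in $\nu$.

\begin{lemma}\label{l1}
Let $t\geq1$ and $y=1+t^2/\nu$.

\textup{(a)} $\E_0(W^2\mid T)=(\nu+1)/(\nu Y)$, $\E_0(Z^2\mid T)=(\nu+1)(1-1/Y)$ and $\E_0(Z^4\mid T)\leq(\nu+3)^2$.

\textup{(b)} $\P_0(|T|>t)\leq y^{-\nu/2}$ and $\E_0Z^2\1\{|T|>t\}\leq3ty^{-(\nu+1)/2}$.

\textup{(c)} The rule $X\1\{|T|>t\}$ has risk at most $1+\min\{\mu^2,(t+1)^2\}$.

\textup{(d)} $\P_\mu(|T|>t)-\P_0(|T|>t)\geq c_0\1\{|\mu|>t\}$ for an absolute constant $c_0>0$.

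\textup{(e)} $f_\mu(T)/f_0(T)\leq3\min\{Y,\ 11(1+\mu^2/\nu)\}^{\nu/2}$.
\end{lemma}

\begin{proof}
(a) Under $\P_0$, the variable $Z^2+\nu W^2=\nu W^2Y$ is $\chi^2_{\nu+1}$ and is independent of $T$.

(b) For $x\geq0$ we have $\P(|Z|>x)\leq e^{-x^2/2}$ and $\E Z^2\1\{|Z|>x\}\leq(1+x)e^{-x^2/2}$. Take $x=tW$, and use $\E e^{-t^2W^2/2}=y^{-\nu/2}$, $\E We^{-t^2W^2/2}\leq y^{-(\nu+1)/2}$ and $t^2/y\geq1/2$.

(c) The loss is $Z^2$ if $|T|>t$. Otherwise it is $\mu^2$, and in that case $|\mu|\leq tW+|Z|$.

(d) Given $W$, the difference is $\P(|Z|\leq x)-\P(|\mu+Z|\leq x)\geq0$, where $x=tW$. If $|\mu|>t$ and $1/2\leq W\leq1$, then $1/2\leq x\leq|\mu|$, and the difference is at least $2\Phi(x)-\Phi(2x)-1/2$. This function is positive and increasing for $x>0$. Finally, $\inf_\nu\P(1/2\leq W\leq1)>0$.

(e) We have $f_0(s)\geq\pi^{-1}(1+s^2/\nu)^{-(\nu+1)/2}$ and
\[
f_\mu(s)=\int_0^\infty wp_W(w)\phi(sw-\mu)\,dw\leq\phi(0).
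\]
This settles the case $s^2\leq\nu$. The bound $\Gamma(x)\geq\sqrt{2\pi/x}\,(x/e)^x$ gives
\[
wp_W(w)\leq\sqrt{\nu/\pi}\,(w^2e^{1-w^2})^{\nu/2}\leq\sqrt{\nu/\pi}\,\min(1,ew^2)^{\nu/2}.
\]
Since $\E|\mu+Z|^\nu\leq\{2(\mu^2+\nu)\}^{\nu/2}$, we obtain
\[
f_\mu(s)\leq\sqrt{\nu/\pi}\,|s|^{-1}\min\{1,\,2e(\mu^2+\nu)/s^2\}^{\nu/2}.
\]
For $s^2>\nu$, the claim follows from $1+s^2/\nu\leq2s^2/\nu$, $\sqrt{2\pi}<3$ and $4e<11$.
\end{proof}

The next lemma gives the lower bounds. It combines Hunt--Stein averaging \citep{kiefer} with the independent blocks prior \citep{johnstone}. Its second inequality is a constrained risk bound in the spirit of \citet{bl}.

Let $m=\lfloor n/q\rfloor\geq2$, and let $\Lambda$ be a finitely supported law for $\mu$. Suppose that $\P_\Lambda\{f_\Lambda(T)/f_0(T)>B\}\leq\delta\leq1/2$, where $f_\Lambda=\int f_\mu\,d\Lambda$. Put
\[
\omega_r=1-r\delta-(e^{4rB/m}-1)^{1/2},\qquad
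\mathcal B(k)=\inf_d\big[k\,\E_0\{Wd(T)\}^2+\E_\Lambda\{Wd(T)-\mu\}^2\big].
\]

\begin{lemma}\label{l2}
For every estimator $\hat\theta$ and every $k>0$,
\begin{align}
R_q(\hat\theta)&\geq q\,\omega_1\,\mathcal B(m-1),\label{lb1}\\
(k/m)R_0(\hat\theta)+R_q(\hat\theta)&\geq q\,\omega_q\,\mathcal B(k).\label{lb2}
\end{align}
If $\Lambda$ is the point mass at $\mu$, then for every $y\geq1$,
\begin{equation}\label{lb3}
\mathcal B(k)\geq\frac{\mu^2\,\P_\mu(Y\leq y,\ W\leq2)}{1+12y^{\nu/2+1}/k}.
\end{equation}
\end{lemma}

\begin{proof}
We first remove the variances. Let $\Pi$ be a finite measure with finite support for the vector $\mu$, and let $\log\sigma$ be uniform on $[-M,M]^n$. The $i$th loss is $(W_i\hat\theta_i/S_i-\mu_i)^2$, and $\hat\theta_i/S_i$ is a function of the vectors $T$ and $S$. Given $(\mu,T,W)$ with $\|\log W\|_\infty\leq K$, the density of $\log S$ equals $(2M)^{-n}$ throughout $[-M+K,M-K]^n$. Integrating over $S$ last shows that the integrated risk is at least
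\[
(1-K/M)^n\sum_i\inf_{d_i}\int\E_\mu\big[\1\{\|\log W\|_\infty\leq K\}\{W_id_i(T)-\mu_i\}^2\big]\,d\Pi.
\]
Let $M\to\infty$ and then $K\to\infty$. Each infimum is the integral over $T$ of the minimum of a quadratic in $d_i$. Its coefficients converge, and the leading one is positive. Monotone convergence gives
\begin{equation}\label{hs}
\int\sup_\sigma\E_{\mu,\sigma}\sum_i\frac{(\hat\theta_i-\theta_i)^2}{\sigma_i^2}\,d\Pi\ \geq\ \sum_i\inf_{d_i}\int\E_\mu\{W_id_i(T)-\mu_i\}^2\,d\Pi.
\end{equation}

Now form $q$ blocks of size $m$. Under the prior $\Pi_q$, each block independently receives one uniformly placed spike drawn from $\Lambda$, and all other means are zero.

Consider any $r$ such blocks, of size $m$ or $m-1$. The law of their $t$-statistics is within total variation distance $1-\omega_r$ of the null law. Indeed, conditioning every spike on $f_\Lambda/f_0\leq B$ changes the law by at most $r\delta$. Each conditioned spike has likelihood ratio at most $2B$, so each block has chi-square divergence at most $2B/(m-1)\leq4B/m$. The product has divergence at most $e^{4rB/m}-1$.

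Fix one of the $qm$ coordinates $i$. Let $r_0(T_{-i})$ and $r_\Lambda(T_{-i})$ be the conditional risks of $d_i$ when $\mu_i=0$ and when $\mu_i\sim\Lambda$. Under $\Pi_q$ this coordinate contributes
\[
m^{-1}\Big\{(m-1)\int r_0\,dQ+\int r_\Lambda\,dQ'\Big\}\geq m^{-1}\mathcal B(m-1)\int\min(dQ,dQ').
\]
Here $Q$ and $Q'$ are the laws of $T_{-i}$ in the two cases. They differ only by a spike in one block of size $m-1$, so the last integral is at least $\omega_1$. Summing over $i$ proves \eqref{lb1}.

For \eqref{lb2}, apply \eqref{hs} to $\Pi_q$ plus mass $k/m$ at the origin. Coordinate $i$ contributes at least $m^{-1}\{k\int r_0\,dQ_0+\int r_\Lambda\,dQ'\}$, where $Q_0$ is the null law. The claim follows from $\int\min(dQ_0,dQ')\geq\omega_q$.

Finally, Lemma~\ref{l1}(a) and (e) give
\[
k\,\E_0(Wd)^2\geq k\,\E_\mu\frac{d^2}{3Y^{\nu/2+1}}\geq\beta\,\E_\mu(Wd)^2\1\{Y\leq y,W\leq2\},\qquad\beta=\frac{k}{12y^{\nu/2+1}}.
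\]
Since $\beta z^2+(z-\mu)^2\geq\mu^2/(1+1/\beta)$ for all $z$, this proves \eqref{lb3}.
\end{proof}

Call $h:[0,\infty)\to[0,1]$ \emph{regular} if it is smooth and, for some $K>1$, equals $0$ on $[0,1/K]$ and $1$ on $[K,\infty)$. For a finitely supported law $\pi$ on $(0,\infty)$, put $g_\pi(s)=\int x^3s^{-2}p_W(x/s)\,\pi(dx)$.

\begin{lemma}\label{l3}
For every $\nu$,
\[
c_\nu=\inf_{h\ \mathrm{regular}}F(h)=\sup_\pi\int_0^\infty\frac{gg_\pi}{g+g_\pi}\in(0,\infty).
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $F_1=F(\1_{(1,\infty)})$ is finite. Given $h$, reset it to $1$ on $[K,\infty)$ and to $0$ on $[0,1/K]$. This increases $F$ by at most $\int_K^\infty g+K^{-2}$. Next replace $h(s)$ by $\E h(se^U)$, where $U$ has a smooth density supported in $[-\eta,\eta]$. The result is regular. By convexity and scaling, $F$ increases by a factor of at most $e^{(\nu+2)\eta}$. This proves the first equality.

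We have $F(h)=\sup_\pi\int\{gh^2+g_\pi(1-h)^2\}$. The set $\{0\leq h\leq1:\int gh^2\leq F_1\}$ is convex and weakly compact in $L^2(g)$. On this set the integral is convex and weakly lower semicontinuous in $h$, and it is affine in $\pi$. Under these conditions the minimax theorem of \citet{fan} allows the infimum and supremum to be exchanged. For fixed $\pi$, the pointwise minimizer $g_\pi/(g+g_\pi)$ has value $\int gg_\pi/(g+g_\pi)\in(0,F_1]$. In particular it belongs to the set, which completes the proof.
\end{proof}

The last lemma controls the rule \eqref{rule} in both directions.

\begin{lemma}\label{l4}
Let $x_0\geq1$ and $\theta\in\ell_0[q]$. If $j\geq1$ and $x_j\geq q$, then $\P(\hat x_i=x_j)\leq e^{-2j}$. Moreover, for every grid index $k$,
\[
\sum_i\E\min\{\mu_i^2,\psi(\hat x_i)\}\leq qt_k^2+C\sum_{j=1}^kt_{j-1}^2D_j.
\]
\end{lemma}

\begin{proof}
The nonzero coordinates contribute at most $q\leq x_j$ to $N_{ij}$. The others contribute a centered binomial variable, whose variance is at most $u_j$ by Lemma~\ref{l1}(b) and \eqref{basic}. By Bernstein's inequality, this variable is at least $2\sqrt{ju_j}+4j/3$ with probability at most $e^{-2j}$. The first claim follows because $4j/3\leq x_j$.

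For the second claim, note that
\[
\min\{\mu_i^2,\psi(\hat x_i)\}\leq t_k^2\1\{\mu_i\neq0\}+\sum_{j=1}^kt_{j-1}^2\1\{|\mu_i|>t_j,\ N_{ij}<D_j\}.
\]
With $M_j=\#\{i:|\mu_i|>t_j\}$, it suffices to show that $M_j\P(N_{ij}<D_j)\leq CD_j$. This is immediate if $c_0(M_j-1)<2D_j$. Otherwise Lemma~\ref{l1}(d) gives $\Delta=\E N_{ij}\geq c_0(M_j-1)\geq2D_j$. Also $\mathrm{Var}(N_{ij})\leq u_j+\Delta\leq D_j^2+\Delta$. Chebyshev's inequality then yields $\P(N_{ij}<D_j)\leq6D_j/\Delta\leq CD_j/M_j$.
\end{proof}

\textbf{Proof of Theorem~\ref{t1}.}
(a) By Lemma~\ref{l1}(b) and \eqref{basic},
\begin{equation}\label{null}
n\,\E_0Z^2\1\{T^2>\psi(x)\}\leq3H(x)\qquad(x\leq n/5).
\end{equation}
Together with Lemma~\ref{l1}(c), this shows that for every $\nu$ the stated estimator satisfies
\begin{equation}\label{ub}
R_q(\hat\theta)\leq3H(q)+q+q\{\sqrt{\psi(q)}+1\}^2\leq Cq\psi(q).
\end{equation}
If $\nu\to\infty$, then $\psi(q)$ and $b(q)$ tend to infinity, and the middle expression is $(1+o(1))q\psi(q)$.

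For the lower bound, fix $0<\eta<1$. Take $\mu^2=(1-\eta)^2\psi(q)$ and $y=1+(1-\eta)\psi(q)/\nu$. Since $T/\mu\to1$ in probability, $\P_\mu(Y\leq y,W\leq2)\to1$. Also
\[
y^{\nu/2+1}=\frac nq\{1-\eta b(q)/\nu\}^{\nu/2+1}\leq\frac nq\,e^{-\eta b(q)/2}=o(m).
\]
With $B=3y^{\nu/2}$, Lemma~\ref{l1}(e) gives $\omega_1\to1$. Now \eqref{lb1} and \eqref{lb3} yield $R_q\geq(1-o(1))q\mu^2$. Let $\eta\to0$.

(b) Let $h$ be regular, and consider $\hat\theta_i=X_ih(|T_i|/t)$. For $s>0$ we have $2(\nu+1)f_0(s)\leq g(s)$, so the risk at $\mu=0$ is at most $t^{-\nu}\int gh^2$.

For general $\mu$, put $G(s)=s\{1-h(|s|)\}$, which is Lipschitz. The standardized error is $Z-tWG((\mu+Z)/(tW))$. It differs from $-\mu\{1-h(|\mu|/(tW))\}$ by at most $C_h|Z|$. Writing $V(h)$ for the supremum in \eqref{F}, we get
\begin{equation}\label{shape}
R_q(\hat\theta)\leq nt^{-\nu}\int gh^2+q\big\{t\sqrt{V(h)}+C_h\big\}^2.
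\end{equation}
Take $t=(n/q)^{1/(\nu+2)}$, so that $nt^{-\nu}=qt^2$. The bound becomes $\{F(h)+o(1)\}qt^2$, and Lemma~\ref{l3} gives $R_q\leq\{c_\nu+o(1)\}qt^2$.

For the lower bound, fix $\pi$ and let $\Lambda$ be the law of $\pm tx$, with a fair sign and $x\sim\pi$. By Lemma~\ref{l1}(e) we may take $\delta=0$ and $B=O(t^\nu)=o(m)$. Hence $\omega_1\to1$.

In the definition of $\mathcal B(m-1)$, write $T=ts$ and $d(T)=Tz$, and minimize over $z$ at each $s$. The two half-lines contribute equally. Keeping only the positive spikes on $s>0$ gives
\[
\frac{\mathcal B(m-1)}{t^2}\geq\int_0^\infty\min_{z\in\mathbb R}\Big\{g_n(s)z^2+\int\E\big[(x'z-x)^2x's^{-2}p_W(x'/s)\big]\,\pi(dx)\Big\}\,ds.
\]
Here $x'=x+Z/t$, $p_W$ vanishes on the negative axis, and
\[
g_n(s)=2(m-1)t^{-1}f_0(ts)\,\frac{(\nu+1)t^2s^2}{\nu+t^2s^2}\longrightarrow g(s).
\]
Since $wp_W(w)$ is bounded and continuous, the coefficients of the quadratic converge to those of $g(s)z^2+g_\pi(s)(1-z)^2$. Fatou's lemma gives $\liminf\mathcal B(m-1)/t^2\geq\int gg_\pi/(g+g_\pi)$. The result follows from \eqref{lb1} and Lemma~\ref{l3}. \qed

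\textbf{Proof of Theorem~\ref{t2}.}
By passing to subsequences, we may assume that $\nu$ is fixed or tends to infinity. Theorem~\ref{t1} holds for every sequence $q$, so it holds uniformly over $1\leq q\leq q_1$. In particular, $R_q\asymp q\psi(q)$ uniformly.

Put $v=\{y(x_0)/x_0\}^{1/2}=(q_*/x_0)^{(\nu+4)/(2\nu+4)}$, so that $1\leq v\leq n$. For the choice \eqref{x0}, substitution gives
\begin{equation}\label{balance}
v^\alpha=A_n^*,\qquad\text{and}\qquad(x_0/q_0)^{1-\alpha}=A_n^*\quad\text{if }q_0\leq q_*.
\end{equation}

\emph{Upper bounds in (a) and (c).}
Let $\hat\theta_i=X_i\1\{T_i^2>\psi(\hat x_i)\}$, and note that $\hat x_i$ is independent of $(X_i,S_i)$. The null risk decreases with the threshold, and $H(x_j)\leq2^jH(x_0)$. By \eqref{null} and Lemma~\ref{l4}, the zero coordinates therefore contribute at most
\[
3H(q)+3\sum_{j\geq0}e^{-2j}H(x_j)\leq C\{H(q)+H(x_0)\}.
\]
Fix $0<\eta\leq1$. By Lemma~\ref{l1}(c), a nonzero coordinate contributes at most
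\[
3/\eta+(1+\eta)\E\min\{\mu_i^2,\psi(\hat x_i)\}.
\]
Let $k$ be the largest index with $x_k\leq\eta q/v$, or $k=0$ if there is none. Then $x_k\geq\eta q/(2v)$. Since $\sqrt{ju_j}/x_j\leq v\sqrt{j2^{-j}}$, we have $D_j\leq4vx_j$. By \eqref{geom}, $\sum_{j=1}^kt_{j-1}^2D_j\leq C\eta qt_k^2$. Lemma~\ref{l4} now gives
\begin{equation}\label{adapt}
R_q(\hat\theta)\leq C\{H(q)+H(x_0)+q/\eta\}+(1+C\eta)\,q\,\psi\big(\eta q/(2v)\big).
\end{equation}

If $\nu\geq4$ and $q>n^{3/4}$, then \eqref{adapt} also holds with $v$ replaced by $1$. To see this, take $k$ to be the largest index with $x_k\leq\eta q$. The part $2x_j$ of $D_j$ is handled by \eqref{geom} as before. For the other part, \eqref{basic} and \eqref{psi} give
\[
t_{j-1}^2\sqrt{u_j}\leq Cb(x_j)\sqrt n\,y(x_j)^{1-\nu/4}\leq C\sqrt n\log n,
\]
so its total is $O(\sqrt n\log^3n)=o(q)$.

For (a), take $\eta=1$. By \eqref{psi}, \eqref{geom} and \eqref{balance}, $H(x_0)\leq CA_n^*q\psi(q)$ for all $q_0\leq q\leq q_1$. If $\nu$ is fixed or $q\leq n^{3/4}$, then \eqref{psi} gives $\psi(q/(2v))\leq Cv^\alpha\psi(q)$. In the remaining case we may replace $v$ by $1$. Hence $A_n\leq CA_n^*$.

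For (c), take $x_0=1$ and suppose that $\nu/\sqrt{\log n}\to\infty$. Then $v=n^{\alpha/2}$, so $v^\alpha\to1$ and $\log v=o(\log n)$. By \eqref{psi}, $\psi(\eta q/(2v))\sim\psi(q)$ uniformly over $q\leq n^{3/4}$, and $\psi(\eta q/2)\sim\psi(q)$ uniformly over $q\leq q_1$. The first term of \eqref{adapt} is uniformly $o(q\psi(q))$, by \eqref{basic} and \eqref{geom}. Thus the maximal risk ratio has upper limit at most $1+C\eta$ for every $\eta$, and so $A_n\to1$.

\emph{Lower bound in (a).}
Since $A_n\geq1$, we need only consider subsequences on which $A_n^*\to\infty$. Then $q_0<q_*$, $v\to\infty$, and $y=y(x_0)\geq v^2\to\infty$. Take
\[
q=\lfloor\sqrt{u_0}/20\rfloor=\lfloor vx_0/20\rfloor,\qquad\mu^2=\nu y/22,\qquad k=12y^{\nu/2+1}=12n/x_0.
\]
For large $n$ we have $q_0\leq q\leq\sqrt n$ and $11(1+\mu^2/\nu)\leq y$. By Lemma~\ref{l1}(e), we may take $\delta=0$ and $B=3y^{\nu/2}=3n/u_0$. Then $4qB/m\leq24q^2/u_0\leq0.06$, so $\omega_q\geq1/2$.

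The event in \eqref{lb3} contains $\{|Z|\leq1,\ 1/2\leq W\leq1\}$. Hence \eqref{lb2} gives, for every estimator,
\[
(24q/x_0)R_0(\hat\theta)+R_q(\hat\theta)\geq cq\nu y.
\]
Let $A$ be the maximal risk ratio of $\hat\theta$. By \eqref{ub}, $R_0(\hat\theta)\leq CA\nu q_0y(q_0)$ and $R_q(\hat\theta)\leq CA\nu qy(q)$. Dividing by $q\nu y$ and using \eqref{balance}, we find
\[
c\leq CA\{(q_0/x_0)^{1-\alpha}+(x_0/q)^\alpha\}\leq CA/A_n^*.
\]

\emph{Necessity in (c).}
If $\nu^2/\log n\to0$ along a subsequence, then $A_n^*\to\infty$ and (a) applies. Suppose instead that $\nu^2/\log n$ has a positive finite limit. Fix $\beta>0$ such that $y(1)\geq e^{\beta\nu}$ for large $n$. For a fixed $\epsilon>0$, chosen below, take
\[
q=\lceil e^{\epsilon\nu}\rceil,\qquad\mu^2=e^{-\epsilon}\nu y(1),\qquad k=ne^{-\epsilon\nu/8}.
\]
Then $q\leq\sqrt n$ for large $n$. By Theorem~\ref{t1}(a), $R_1\sim e^\epsilon\mu^2$ and $R_q\sim e^{-\epsilon}q\mu^2$.

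Take $B=3\{e^\beta y(1)\}^{\nu/2}\leq3ne^{-\beta\nu/2}$. For large $n$ we have $\mu^2\geq\nu$, and Lemma~\ref{l1}(e) allows
\[
\delta=\P_\mu(T^2>e^\beta\mu^2)\leq\P\{|Z|>(e^{\beta/4}-1)|\mu|\}+\P(W<e^{-\beta/4})\leq3e^{-\beta'\nu},
\]
where $\beta'>0$ depends only on $\beta$. Choose $\epsilon<\min(\beta',\beta/4)$. Then $\omega_q\to1$.

Apply \eqref{lb3} with $y=e^{-\epsilon/2}y(1)$. Its event has probability tending to one, and $y^{\nu/2+1}\leq ne^{-\epsilon\nu/4}=o(k)$. So $\mathcal B(k)\geq(1-o(1))\mu^2$. Since $(k/m)R_1=o(q\mu^2)$, inequality \eqref{lb2} yields $\liminf A_n\geq e^\epsilon>1$.

\emph{Proof of (b).}
Fix $\eta>0$ and a regular $h$, with constant $K$, such that $F(h)\leq c_\nu+\eta$. Constants may now depend on $h$ and $\eta$. Let $s_j=(1+\eta)^{-j}n^{1/(\nu+4)}$, for the $O(\log n)$ indices $j\geq0$ with $s_j\geq K$. Put $G_j(T)=T\{1-h(|T|/s_j)\}$. The rule $X_ih(|T_i|/s_j)$ has loss $\ell_{ij}=\{Z_i-W_iG_j(T_i)\}^2$.

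Integration by parts in $Z$ and in $W$ \citep{stein,em} gives
\[
\E_\mu ZWG_j(T)=\E_\mu G_j'(T),\qquad \E_\mu W^2G_j(T)^2=\E_\mu\{G_j(T)^2-2TG_j(T)G_j'(T)/\nu\}.
\]
The second identity uses $(wp_W)'=\nu(1-w^2)p_W$. Hence $\ell_{ij}$ has the same expectation as $U_j(T_i)$, where
\[
U_j(T)=1+G_j(T)^2-2G_j'(T)-2TG_j(T)G_j'(T)/\nu.
\]
Our estimator uses the index $\hat\jmath$ that minimizes $\sum_iU_j(T_i)$. Let $\mathcal L_j=\sum_i\ell_{ij}$ and
\[
\zeta_j=\sum_i\{\ell_{ij}-\ell_{i0}-U_j(T_i)+U_0(T_i)\}=\zeta_j^0+\zeta_j^1,
\]
where the superscripts $0$ and $1$ denote the sums over the zero and the nonzero coordinates. The summands are independent and centered. For every fixed $k$, the definition of $\hat\jmath$ gives $\E\mathcal L_{\hat\jmath}\leq\E\mathcal L_k+\E\zeta_{\hat\jmath}$.

We have $|G_j(T)|\leq|T|$ and $|G_j'|\leq C$, and $G_j$ vanishes outside $[-Ks_0,Ks_0]$. So every summand has second moment at most $Cs_0^4$, and
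\[
\E\max_j|\zeta_j^1|\leq Cs_0^2\sqrt{q\log n}.
\]
At a zero coordinate, the summand vanishes unless $s_j/K\leq|T|\leq Ks_0$, and there it is bounded by $C(Z^2+T^2)$. Put $n_j=ns_j^{-\nu}$. By Lemma~\ref{l1}(a),
\[
\mathrm{Var}(\zeta_j^0)\leq Cns_0^{7/2}\,\E_0|T|^{1/2}\1\{|T|\geq s_j/K\}\leq Cn_js_0^4(s_j/s_0)^{1/2}.
\]
Using $(z-u)_+\leq z^2/(4u)$ and summing over $j$, we get $\E\zeta^0_{\hat\jmath}\leq\epsilon\,\E n_{\hat\jmath}+Cs_0^4/\epsilon$ for every $\epsilon>0$.

The part of $\mathcal L_j$ due to the zero coordinates has mean at least $2cn_j$ and variance at most $Cn_j$. The same inequality gives $\E(cn_j-\mathcal L_j)_+\leq C$. Hence $c\,\E n_{\hat\jmath}\leq\E\mathcal L_{\hat\jmath}+C\log n$. Altogether, for $0<\epsilon\leq1$,
\begin{equation}\label{sure}
(1-C\epsilon)\,\E\mathcal L_{\hat\jmath}\leq\E\mathcal L_k+C\big(s_0^4/\epsilon+s_0^2\sqrt{q\log n}+\log n\big).
\end{equation}
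For $q_0\leq q\leq q_1$ and large $n$, the value $t=(n/q)^{1/(\nu+2)}$ lies in $[K,s_0]$. Choose $s_k$ within a factor $1+\eta$ of $t$. By \eqref{shape}, $\E\mathcal L_k\leq(1+\eta)^{\nu+2}\{c_\nu+\eta+o(1)\}qt^2$. The remainder in \eqref{sure} is uniformly $o(qt^2)$, because
\[
\frac{s_0^4}{qt^2}=\Big(\frac t{s_0}\Big)^\nu=\Big(\frac{q_*}q\Big)^{\nu/(\nu+2)}\to0,\qquad\frac{s_0^4q}{(qt^2)^2}=\frac{(t/s_0)^\nu}{t^2}\leq\frac1{s_0}.
\]
Let $n\to\infty$, then $\epsilon\to0$, then $\eta\to0$. Theorem~\ref{t1}(b) gives $A_n\to1$. \qed

\textbf{Proof of Theorem~\ref{t3}.}
Put $\ell=\log\{en/(q\rho^{\nu+2})\}\geq1$. For the upper bound, take $t^2=4\rho^2\ell$ and $\hat\theta_i=X_i\1\{|X_i|>t\max(S_i,1)\}$. As in Lemma~\ref{l1}(c), each coordinate has risk at most $1+\E\{t\max(W,1)+|Z|\}^2\leq Ct^2$. Since $\P(W<w)\leq Cw^\nu$, a zero coordinate has risk at most
\[
Ct^{-\nu}\,\E|Z|^{\nu+2}\1\{|Z|>t/\rho\}\leq C\rho^{-\nu}e^{-\ell}\leq Cq\rho^2/n.
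\]
The total is at most $Cq\rho^2\ell$.

For the lower bound, take $t^2=\rho^2\ell/9$, which tends to infinity. Use $q$ blocks of size $m$ with one spike each. A spike has $\sigma=1$ and $\theta$ uniform on $[t,2t]$. All other coordinates have $(\theta,\sigma)=(0,\rho)$. We index the two cases by $1$ and $0$.

The likelihood ratio for $S$ is at most $\rho^\nu$, and the density of $X$ at a spike is at most $1/t$. So on $\{|X|\leq3t\}$, an event whose $\P_1$-probability tends to one, the likelihood ratio for $(X,S)$ is at most
\[
B=8\rho^\nu e^{\ell/2}\leq Cm\rho^{-2}e^{-\ell/2}=o(m).
\]
Apply the block argument for \eqref{lb1} directly to the observations $(X_i,S_i)$. Since $(m-1)/(\rho^2B)\geq c$, it gives
\begin{align*}
R_q^\rho&\geq(1-o(1))\,q\inf_d\big\{(m-1)\rho^{-2}\E_0d^2+\E_1(d-\theta)^2\big\}\\
&\geq cq\inf_d\E_1\big[\{d^2+(d-\theta)^2\}\1\{|X|\leq3t\}\big]\geq cqt^2.
\end{align*}
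This completes the proof. \qed

\section{Proofs: Global--local priors}\label{s5}

Constants may now depend on $\nu$ and on the prior. Put $\xi=\lambda^2\tau^2$ and $w=\tau^{2a}$. The density of $\xi$ is proportional to $w\xi^{-a-1}L(\xi/\tau^2)$. Uniformly in $\tau\leq1$, it is at most $Cw\xi^{-a-1}$ everywhere and at least $cw\xi^{-a-1}$ on $[1,\infty)$. Also $\P(\xi\leq1)\geq c$. These bounds remain true when $\tau$ is random in $(0,1]$, provided that $w$ denotes $\E\tau^{2a}$. We need two lemmas.

\begin{lemma}\label{l5}
Consider one coordinate, with $\tau$ fixed or random in $(0,1]$. Put $p=\nu/2+1-a$ and $y=w^{-1/p}$. The risk of the rule \eqref{bayes} at $\mu=0$ lies between $cy^{-\nu/2}$ and $Cy^{-\nu/2}$. Its risk at any $\mu$ is at most $C\{1+\min(\mu^2,y)\}$.
\end{lemma}

\begin{proof}
Given $(\xi,\sigma)$, the posterior mean of $\theta$ is $X\xi/(1+\xi)$. Integrating out $\sigma$ shows that the rule is $Xh$ with $h=I_1/(I_0+I_1)$. Here
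\[
I_r=\E\big[\xi^r(1+\xi)^{\nu/2}(1+\xi/Y)^{-(\nu+3)/2}\big],
\]
and the expectation is over the prior of $\xi$. Split the integrals at $\xi=1$ and $\xi=Y$. Since $a<1$ and $p>1/2$, we obtain
\[
I_1\asymp wY^p,\qquad c\leq I_0\leq C(1+wY^{p-1/2}).
\]
The lower bounds come from $\xi>Y$ and from $\xi\leq1$ respectively. For the last upper bound, use $\int_1^Y\xi^{p-2}d\xi\leq\int_1^Y\xi^{p-3/2}d\xi\leq CY^{p-1/2}$. It follows that
\[
h\asymp\min\{1,(Y/y)^p\},\qquad1-h\leq C\min\{1,(y/Y)^p\}+CY^{-1/2}\leq C\sqrt{y/Y}.
\]
The null risk is $(\nu+1)\E_0(1-1/Y)h^2$. It has order $y^{-\nu/2}$, because $\P_0(Y>z)\asymp z^{-\nu/2}$ for $z\geq1$ and $2p>\nu/2$.

The standardized error equals both $Z-WT(1-h)$ and $hZ-(1-h)\mu$. Since $|T|(1-h)\leq C\sqrt y$, these two expressions give the second claim.
\end{proof}

For fixed $\tau$, the marginal likelihood of one coordinate relative to $\theta=0$ is
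\[
M_\tau(T)=\E\big[(1+\xi)^{\nu/2}(1+\xi/Y)^{-(\nu+1)/2}\big].
\]
It is a ratio of probability densities of $T$, so $\E_0M_\tau=1$.

\begin{lemma}\label{l6}
Let $\nu>4a$ and $r=\nu/2-a$. Uniformly in $\tau\leq1$,
\[
M_\tau(T)\asymp1+wY^r,\qquad|\E_0\log M_\tau|+\E_0\log^2M_\tau\leq Cw^{\nu/(2r)}.
\]
\end{lemma}

\begin{proof}
On $\xi\leq1$ the integrand is $1+O(\xi)$ and is at least $2^{-1/2}$. The range $\xi>1$ has probability $O(w)$ and contributes a term of exact order $wY^r$. This proves the first claim. It also shows that $\Delta=M_\tau-1$ satisfies $|\Delta|\leq CwY^r$.

Since $M_\tau\geq c$, both $|\log M_\tau-\Delta|$ and $\log^2M_\tau$ are at most $C\min(\Delta^2,|\Delta|)$. Now $\E_0\Delta=0$, and $r<\nu/2<2r$ gives $\E_0\min(w^2Y^{2r},wY^r)\leq Cw^{\nu/(2r)}$.
\end{proof}

\textbf{Proof of Theorem~\ref{t4}.}
For $\tau=\tau(x)$, the value of $y$ in Lemma~\ref{l5} is $y(x)$. For fixed $\nu$ and $x\leq n/5$ we have $y(x)\asymp\psi(x)$ and $H(x)\asymp xy(x)$. So the null risk is at most $Cxy(x)/n$, a bound that increases with $x$. The risk at any $\mu$ is at most $C[1+\min\{\mu^2,\psi(x)\}]$. Taking $x=q$ and applying Theorem~\ref{t1} proves the first claim.

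Up to constant factors, these are the only properties of thresholding used to derive \eqref{adapt} with $\eta=1$. The same argument therefore bounds the maximal risk ratio of the plug-in rule by $CA_n^*$. Theorem~\ref{t2}(a) completes the proof. \qed

\textbf{Proof of Theorem~\ref{t5}.}
(a) Let $\Pi$ be the prior on $\tau$. Put $w_1=(q/n)^{2r/\nu}$ and $\mathcal I=\{\tau:w_1\leq\tau^{2a}\leq2w_1\}$. Since $1/n\leq w_1\to0$ and $q\geq\log n$, we have $\Pi(\mathcal I)\geq e^{-Cq}$.

Let $\epsilon>0$ be a small constant, chosen below. Take exactly $q$ nonzero means. Make them so large that, with probability at least $0.9$, all of them satisfy $w_1Y_l^r\geq1/\epsilon$. On this event, Lemma~\ref{l6} gives for each nonzero coordinate $l$
\[
\sup_{\tau^{2a}\leq\epsilon w_1}M_\tau(T_l)\leq C\epsilon\inf_{\tau\in\mathcal I}M_\tau(T_l).
\]
Fix a zero coordinate $i$, and let $J(\tau)$ be the sum of $\log M_\tau(T_l)$ over the other zero coordinates. By Lemma~\ref{l6}, $\E|J(\tau)|\leq Cq$ for $\tau\in\mathcal I$. Jensen's and Markov's inequalities give $\int_{\mathcal I}e^Jd\Pi\geq e^{-Cq}$ with probability at least $0.9$. Since $\E e^{J}=1$, we also have $\int e^Jd\Pi\leq10$ with probability at least $0.9$.

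Consider the posterior of $\tau$ given all coordinates except $i$. With probability at least $0.7$, its mass on $\{\tau^{2a}\leq\epsilon w_1\}$ is at most $10e^{Cq}(C\epsilon)^q$. This is at most $1/2$ if $\epsilon$ is small enough. On that event, the posterior mean of $\tau^{2a}$ is at least $\epsilon w_1/2$.

The $i$th component of \eqref{bayes} is the one-coordinate Bayes rule with this posterior as the prior for $\tau$. That posterior is independent of $(X_i,S_i)$. By Lemma~\ref{l5}, the risk in coordinate $i$ is at least $cw_1^{\nu/(2p)}$. Summing over the $n-q$ zero coordinates gives
\[
R_q(\hat\theta)\geq cn(q/n)^{(\nu-2a)/(\nu+2-2a)}=cq(n/q)^{2/(\nu+2-2a)}.
\]

(b) Let $\beta\in(0,1)$ be the level, and allow constants to depend on it. The empirical distribution function $\mathbb F$ of independent uniform variables satisfies $\P\{\sup_u\mathbb F(u)/u>z\}\leq1/z$ for $z>1$ \citep{daniels}. Hence, with probability at least $1-\sqrt\beta$, at most $nu/\sqrt\beta$ null $p$-values lie in $[0,u]$, simultaneously for all $u$.

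On this event the number $\hat k$ of rejections satisfies $\hat k\leq q+\sqrt\beta\,\hat k$, so $\hat k\leq Cq$. Since $\P_0(|T|>t)\asymp t^{-\nu}$ for $t\geq1$, every coordinate with $|T_i|\leq t=c(n/q)^{1/\nu}$ is then estimated by zero.

Take $q$ coordinates with $\mu_i=t/4$. Each satisfies $|T_i|\leq t$ with probability at least $c$, independently of the null $p$-values. The risk is therefore at least $cqt^2$. \qed

\section{Final Remarks}\label{s6}

With arbitrary variances, the number of replicates has two distinct thresholds. Matching the known-variance risk requires $\nu\gg\log(n/q)$, while exact adaptation to all sparsity levels requires only $\nu\gg\sqrt{\log n}$.

Some questions remain. We have no closed form for $c_\nu$, and where the price of adaptation does not tend to one we have found it only up to constants. Our adaptive global--local rule is empirical Bayes. It would be useful to find a hierarchical prior that matches it, perhaps one that learns the distribution of the local scales as well as $\tau$.

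\end{document}
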